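# Rank order determines mechanism: learning thermodynamic models from uncalibrated massively parallel experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Massively parallel experiments are used to measure binding and interaction energies, although they report activity only through an unknown noise function. We determine how much of a thermodynamic model can be learned in this way. Unless the activity is governed by a single energy, every maximally informative model is related to the true one by rational functions. For models built from two or more binding sites, the data fix the molecular states and their sequence-dependent energies in units of $k_BT$. Only a Möbius transformation of the activity remains free, so there are at most three diffeomorphic modes. The proof rests on the Ax–Schanuel theorem. We then treat discrete sequences of length $L$, where exact identification is impossible. For additive energies satisfying a typical non-resonance condition, the error in a model is at most a constant times the square root of the information it loses, plus a term exponentially small in $L$. As a result, $O(L\log L)$ uncalibrated measurements suffice to recover the number of sites and to estimate the mechanism to any fixed accuracy.

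## 1 Introduction

A massively parallel experiment assigns a noisy score to each of a great many sequences. One of its most ambitious uses is to infer a mechanism: which molecular states exist, and what their free energies are. Thermodynamic models have been fit to such data for promoters [3] and for proteins [5,6], and general software exists for the purpose [7]. The score, however, is an unknown function of the activity being modeled. It is not obvious that an uncalibrated instrument can measure an energy, or that it can tell two mechanisms apart.

Kinney and Atwal [2] made this issue precise. Mutual information allows a model to be fit without knowing the noise function, but it cannot detect parameter changes that preserve the rank order of predictions. These changes are the *diffeomorphic modes*. For a single energy matrix they include the energy scale. For a two-protein model of the *lac* promoter, a direct calculation in [2] showed that this freedom disappears.

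That calculation concerns infinitesimal changes to one model of known architecture. It does not exclude a distant model, with other sites and other energies, that explains the data equally well. Atwal and Kinney [1] single out the choice among architectures as a major theoretical problem. Their theory also treats model predictions as continuous. On a finite set of DNA sequences, almost every energy matrix is one-to-one, and is therefore maximally informative whatever the truth may be.

Related work covers neighboring questions. A single latent trait seen through an unknown nonlinearity is the subject of single-index theory [8] and of global epistasis models [9,10]. The gauge freedoms of models that are linear in their parameters are studied in [11]. Ratios of exponential sums are known to be identifiable in various settings where the output is not distorted by an unknown function [12,13]. Loman, Browning and Baker [14] use differential algebra to analyze unknown observation maps of differential equations, and Gökmen et al. [15] infer regulatory architectures numerically. To our knowledge, there has been no general identifiability theorem for thermodynamic models with an unknown noise function.

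Here we prove one. After fixing definitions, we classify all pairs of thermodynamic models that have the same level sets (Theorem 1). The classification allows any number of states, epistatic energies, and nonequilibrium steady states. Next we find the diffeomorphic modes of all models built from binding sites (Theorem 2). We then prove a quantitative version on discrete sequences (Theorem 3) and deduce a guarantee for finite data (Theorem 4). Worked examples follow, and the main proofs are in the appendices.

Several tools come from other fields. The transcendence input is Ax's theorem [16]. The use of multiple roots to show that a composite function has many terms comes from the theory of lacunary polynomials [17,18]. Our non-resonance condition is modeled on the least common denominator of Rudelson and Vershynin [19]. Deriving a stability bound from global and first-order identifiability is a standard strategy for mixture models; see, e.g., [13].

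## 2 Thermodynamic models and uncalibrated experiments

### 2.1 General models

Until Section 5, a sequence is a vector $S\in\mathbb R^D$, as in the Gaussian selection model of [1]. An *energy* is a real polynomial in $S$ with zero constant term, measured in units of $k_BT$. Linear energies are energy matrices, and higher degrees describe epistasis. An *exponential sum* is a finite linear combination of exponentials of energies. A *thermodynamic model* is a function

$$R=\frac AB,\qquad A=\sum_j a_je^{-E_j(S)},\qquad B=\sum_j b_je^{-E_j(S)}. \tag{1}$$

State $j$ has energy $E_j$, weight $b_j>0$, and activity $a_j/b_j$. The weights contain everything that does not depend on sequence, such as chemical potentials and protein-protein interaction energies. States with the same $E_j$ are merged.

Equation (1) also covers steady-state averages in finite irreducible Markov chains whose rates are positive multiples of exponentials of energies. By the matrix-tree theorem, $j$ then runs over spanning trees [20].

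Two analytic functions are *aligned* if their gradients are linearly dependent at every point. We use three further terms.

- A model is *single-trait* if it is aligned with a nonconstant polynomial, and *multi-trait* otherwise.
- A model is in *lowest terms* if every exponential sum dividing both $A$ and $B$ has a single term. This excludes spectators, such as a bound protein that interacts with nothing.
- Three states are *collinear* if their energies lie on a line in the vector space of polynomials.

### 2.2 Site models

Most models in use are built from $n$ sites, each empty or occupied [4]. Given site energies $x(S)=(x_1(S),\dots,x_n(S))$, a *site model* is

$$R=F(x(S)),\qquad F(x)=\frac{\sum_\sigma a_\sigma e^{-\sigma\cdot x}}{\sum_\sigma b_\sigma e^{-\sigma\cdot x}},\qquad \sigma\in\{0,1\}^n. \tag{2}$$

A state is *allowed* if $b_\sigma>0$. The remaining states have $a_\sigma=b_\sigma=0$. Sites may overlap, exclude one another, or interact at any order. The numerator $A$ and denominator $B$ are *multi-affine* in $t_i=e^{-x_i}$, meaning that they have degree at most one in each $t_i$.

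We call $F$ *nondegenerate* if $u\cdot\nabla F\equiv0$ only for $u=0$. A site model is *proper* if $n\ge2$, $F$ is nondegenerate, and the Jacobian of $x(S)$ has rank $n$ somewhere. The following facts are proved in Appendix B.

**Lemma 1.** *$F$ is nondegenerate if and only if $A$ and $B$ are coprime polynomials in $t$ and the allowed states affinely span $\mathbb R^n$. A proper site model is multi-trait, is in lowest terms, and has no three collinear states.*

### 2.3 Maximally informative models

Let $R$ be the true model. The experiment places each sequence in one of finitely many bins $M$, with probability $\pi^*(M|R)$. We assume that $\pi^*$ is continuously differentiable in $R$, that the library has a positive density on some ball, and that $\pi^*(\cdot|R(S))$ is not constant on this ball. The noise function need not be monotone.

A candidate $R'$ is *maximally informative* if $I[R';M]=I[R;M]$. Any candidate that ranks sequences in the same order as $R$ has this property.

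**Lemma 2.** *A maximally informative thermodynamic model is nonconstant and aligned with $R$.*

*Proof.* The equality of informations gives $I[S;M|R']=0$. Choose a bin $m$ and a nonempty open subset of the ball on which $g^*=\pi^*(m|\cdot)$ satisfies $\partial_rg^*(R)\ne0$. For some measurable $g$,

$$g^*(R)=g(R')\quad\text{almost everywhere on this open set.} \tag{3}$$

Hence $R'$ is nonconstant. If $\nabla R$ and $\nabla R'$ were independent at a point of the set, $(R,R')$ would extend to local coordinates. Fubini's theorem and (3) would then make $g^*$ constant on an interval where its derivative is nonzero. So the gradients are dependent on an open set, and by analyticity everywhere. ∎

## 3 Classification of equally informative models

**Theorem 1.** *Let $R$ be a multi-trait thermodynamic model, and let $R'$ be any nonconstant thermodynamic model aligned with it.*

*(a) There are a ratio of exponential sums $\Phi$ and real rational functions $f_1,f_2$ such that $R=f_1(\Phi)$ and $R'=f_2(\Phi)$.*

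*(b) If $R$ has no three collinear states, then $R'$ is a rational function of $R$.*

*(c) If neither model has three collinear states, then $R'$ is a Möbius transformation of $R$. If both are also in lowest terms, they have the same number of states, and these can be numbered so that*

$$E_j'=E_j+E_0,\qquad \begin{pmatrix}a_j'\\ b_j'\end{pmatrix}=\Lambda\begin{pmatrix}a_j\\ b_j\end{pmatrix} \tag{4}$$

*for one energy $E_0$ and one invertible $2\times2$ matrix $\Lambda$.*

The proof is in Appendix A. The converses are immediate: models related as in (a) are aligned, and models related by (4) are equally informative.

The common shift $E_0$ cancels from (1) and has no physical meaning. Equation (4) therefore says that the data determine the sequence dependence of every energy difference between states, including its scale. They also determine the plane

$$V=\operatorname{span}(a,b)$$

spanned by the two weight vectors. Only the choice of basis in $V$ is left free. The parameters need not be generic, and the two models need not be close to one another or share an architecture.

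The hypotheses have a clear role. If $R$ is a strictly monotone function of one energy matrix, rescaling that matrix gives an equally informative model. Appendix A shows that a model is single-trait only if it is constant or aligned with a nonzero integer combination of its own energies. As for collinearity, $R^2$ is a thermodynamic model with the same rank order as a positive model $R$. Its states include the collinear triples $2E_i,\ E_i+E_j,\ 2E_j$.

## 4 Diffeomorphic modes of site models

Error bars depend on first-order changes in the parameters. Let $\dot a,\dot b\in\mathbb R^{2^n}$ be arbitrary changes in the weights of a site model, possibly switching on forbidden states. Let $\dot x$ be an arbitrary vector of energies. The resulting change in activity is

$$\dot R=\frac{\dot AB-A\dot B}{B^2}+\nabla F(x)\cdot\dot x. \tag{5}$$

The change is a diffeomorphic mode when $\dot R=h(R)$ for some function $h$ [1,2].

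**Theorem 2.** *For a proper site model, $\dot R$ is aligned with $R$ if and only if $\dot x=0$ and $\dot a,\dot b\in V$. In that case $\dot R=\alpha+\beta R+\gamma R^2$ for some constants $\alpha,\beta,\gamma$.*

The proof is in Appendix B. Apart from changes that leave $R$ itself fixed, there are thus at most three diffeomorphic modes, however many sites the model has. One adds a background to the activity, one changes its gain, and one reweights the states according to their activities.

Atwal and Kinney showed that, for noise functions with positive Fisher information, the Hessian of mutual information vanishes exactly along diffeomorphic modes [1]. Theorem 2 identifies this null space for every proper site model.

## 5 Inference on discrete sequences

### 5.1 Libraries and energy matrices

Now let $S=(S_1,\dots,S_L)$ consist of independent letters from an alphabet of size $q\ge 2$. Every letter has probability at least $p_0>0$ at every position. This includes random libraries and libraries mutagenized at a fixed rate. Angle brackets denote averages, and $\|y\|^2=\langle|y(S)|^2\rangle$.

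A function $x(S)\in\mathbb R^n$ is *additive* if $x=\sum_l x^l(S_l)$ with $\langle x^l\rangle=0$. Centering loses nothing, since constants can be moved into the weights. For a set $\mathcal W$ of positions, write $x_{\mathcal W}=\sum_{l\in\mathcal W}x^l$.

Fix constants $K,\kappa>0$. Let $\Theta_m$ be the set of site models $\theta'=(x',a',b')$ with $m$ sites and additive energies such that

$$\|x'\|\le K,\qquad 0\le a'_\sigma\le b'_\sigma,\qquad \sum_\sigma b'_\sigma=1.$$

The positions of the sites are unrestricted, and degenerate models are included. By adding an unused site of zero energy we regard $\Theta_m$ as a subset of $\Theta_{m+1}$.

The true model $(x,a,b)$ lies in $\Theta_n$, with $n\ge2$ and $F$ nondegenerate. We call its energies *non-resonant* if there is a set $\mathcal W$ of positions at which $|x^l|\le K/\sqrt L$ and

$$\sum_{l\in\mathcal W}\Big(1-\big|\langle e^{ik\cdot x^l}\rangle\big|^2\Big)\ \ge\ \kappa\min(|k|^2,L)\qquad\text{for all }k\in\mathbb R^n,\ |k|\le e^{\kappa L}. \tag{6}$$

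In words, a fixed share of the variation in energy comes from many weak positions, and their effects do not lie on a common lattice. The other positions may have large effects. Appendix C.1 shows that random weak effects satisfy (6) with probability exponentially close to one.

### 5.2 Information at finite resolution

On a finite sequence space, information must be measured at finite resolution in $R'$. Mutual information equals $H[M]$ plus the expected log likelihood maximized over all noise functions [1,2]. We restrict this maximum to a class $\Pi$ of noise functions that are $K$-Lipschitz on $[0,1]$. The information lost by a candidate $\theta'$ is then

$$\operatorname{loss}(\theta')=I[S;M]-H[M]-\sup_{\pi\in\Pi}\langle\log\pi(M|R')\rangle=\inf_{\pi\in\Pi}\Big\langle \mathrm{KL}\big(\pi^*(\cdot|R)\,\big\|\,\pi(\cdot|R')\big)\Big\rangle. \tag{7}$$

We assume that $\pi^*\in\Pi$ is continuously differentiable and is not constant on the range of $F$. The true model has zero loss.

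### 5.3 Information loss bounds the error in the mechanism

A *relabeling* is an invertible matrix $T$ such that $F(T^{-1}x)$ again has the form (2). Let $V_T$ be the plane spanned by its weight vectors, which by Lemma 1 are unique up to a common factor.

There are finitely many relabelings. Indeed, by (4) each one maps the allowed states injectively into $\{0,1\}^n$, and this map determines $T$ because those states affinely span $\mathbb R^n$. If all states are allowed, a relabeling just renumbers sites and exchanges the labels "empty" and "occupied."

For $\theta'\in\Theta_n$ define

$$d(\theta')=\min_T\Big\{\|x'-Tx\|+\big\|P_{\operatorname{span}(a',b')}-P_{V_T}\big\|_{\rm op}\Big\}, \tag{8}$$

where $P$ denotes orthogonal projection. This is the error in exactly those features that Theorem 1 shows to be determined.

**Theorem 3.** *There are constants $C$ and $L_0$, depending only on $F,\pi^*,p_0,K,\kappa$, with the following property. If $L\ge L_0$ and the true energies are non-resonant, then every $\theta'\in\Theta_n$ satisfies*

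$$d(\theta')\ \le\ C\sqrt{\operatorname{loss}(\theta')}\ +\ e^{-\kappa L/(10n)}. \tag{9}$$

The proof is in Appendix C. The bound is global, and its constant does not grow with the number of parameters. The cost of discreteness is far below the $L^{-1/2}$ that a Gaussian approximation of the library would suggest.

Rank order cannot in general give better than exponential resolution. Add $s\in[0,1]$ to one entry of an energy matrix. The order of any two sequences is decided by a polynomial of degree at most two in $e^{-s}$. So there is an interval of $s$, of length at least $q^{-2L}$, on which the entire ranking is constant.

### 5.4 Finite data and the number of sites

Suppose we have $N$ independent pairs $(S,M)$ and know only an upper bound $\bar n$ on $n$. Let $\Pi$ consist of the $K$-Lipschitz noise functions that are bounded below by $\pi_0>0$ and have Hölder norm of order $\beta\ge1$ at most $K$. Put

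$$\epsilon_N=\sqrt{\frac{L\log N}{N}}+N^{-\beta/(2\beta+1)}.$$

Let $\mathcal L_m$ be the maximum per-datum log likelihood over $\Theta_m\times\Pi$. Let $\hat n$ be the least $m$ with $\mathcal L_m\ge\mathcal L_{\bar n}-\sqrt{\epsilon_N}$, and let $\hat\theta$ be a maximizing model in $\Theta_{\hat n}$.

**Theorem 4.** *Under the assumptions of Theorem 3 there are constants $C$ and $L_0$, now depending also on $\bar n,\pi_0,\beta$, with the following property. If $L\ge L_0$ and $N\ge CL\log L$, then with probability at least $1-e^{-L}$,*

$$\hat n=n\qquad\text{and}\qquad d(\hat\theta)\le C\epsilon_N+e^{-\kappa L/(10n)}.$$

For $N\le L^{2\beta+1}$ the error is $O(\sqrt{L\log N/N})$. Up to the logarithm, this is the usual rate for fitting $O(L)$ parameters with a known noise function.

## 6 Worked examples

### 6.1 A promoter with any number of regulators

Let site 1 bind RNA polymerase, and let all $2^n$ states be allowed, with activities $R_{\max}\sigma_1$. Write

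$$-\log b_\sigma=\sum_{I\subseteq\{1,\dots,n\}}J_I\prod_{i\in I}\sigma_i.$$

The $J_{\{i\}}$ are chemical potentials, and the $J_I$ with $|I|\ge2$ are interaction energies. Suppose that $n\ge2$, that the energy matrices are linearly independent, and that the nonzero interactions connect all the sites.

Split $B=B_{\rm on}+B_{\rm off}$ according to $\sigma_1$, so that $A=R_{\max}B_{\rm on}$. A nonconstant common factor of $A$ and $B$ would divide $B_{\rm off}$ and so would not involve $t_1$. Then $B$ would factor over two disjoint sets of sites, contrary to connectedness. By Lemma 1 the model is proper.

Now take any maximally informative model of the same kind, with any number of sites. By (4) its cube of states is an affine copy of the true cube, so it has the same sites and energy matrices up to relabeling. Its polynomials $B'_{\rm on}$ and $B'_{\rm off}$ have disjoint supports and lie in the span of $B_{\rm on}$ and $B_{\rm off}$. They are therefore multiples of these two, in some order.

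Up to relabeling, then, the data determine every energy matrix, every interaction energy of every order, and the chemical potential of every regulator. Only $R_{\max}$ and the chemical potential of polymerase are free. The infinitesimal statement for $n=2$ is the result of [2].

### 6.2 Protein folding and binding

A protein that can be unfolded, folded, or folded and bound has bound fraction [5]

$$R=\frac{b_2t_1t_2}{1+b_1t_1+b_2t_1t_2},$$

where $x_1$ and $x_2$ are the folding and binding energies. If the two energy matrices are linearly independent, this model is proper. A single uncalibrated binding assay therefore determines both matrices in units of $k_BT$, up to exchanging the roles of the two unbound states.

### 6.3 Some restriction on the energies is necessary

In the *lac* model the log odds of polymerase occupancy are $-P+\phi_\gamma(Q)$. Here $P$ and $Q$ are binding energies, $\gamma\neq0$ is the interaction energy, and

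$$\phi_\gamma(Q)=\log\frac{1+e^{-Q-\gamma}}{1+e^{-Q}}.$$

The function $\phi_\gamma$ maps the real line bijectively onto the open interval between $0$ and $-\gamma$. For any $\lambda>0$, the equation $\phi_{\lambda\gamma}(Q')=\lambda\phi_\gamma(Q)$ therefore defines an analytic function $Q'(S)$. The model $(\lambda P,Q',\lambda\gamma)$ has the same rank order as $(P,Q,\gamma)$. Thus $\gamma$ could not be measured if energies were allowed to be arbitrary analytic functions of sequence.

## 7 Discussion

The loss of the energy scale that occurs for a single energy matrix is exceptional. Once two or more sites contribute independently, the shapes of the level sets of activity encode the states and their energies. The experiment then calibrates itself up to a Möbius transformation, and this conclusion holds on discrete sequences to exponential accuracy.

For site models, these results settle the identifiability part of the model selection problem posed in [1]. They do not provide an efficient search over architectures. They also assume that the true model lies in the class being fit. The constants $C$ and $L_0$ come from a compactness argument and are not explicit, so the theorems give no numerical guarantee for a particular promoter. It would be useful to find explicit constants, and to extend Theorem 3 to epistatic energies and general kinetic schemes.

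## Appendix A: Aligned thermodynamic models

### A.1 The field of functions aligned with a model

We use two classical results.

**Ax's theorem** ([16], Theorem 3). Let $\Delta$ be a set of derivations of a field of characteristic zero, with common kernel $\mathcal C$. Suppose that nonzero elements $\gamma_1,\dots,\gamma_p,z_1,\dots,z_p$ satisfy $\partial z_i=z_i\,\partial\gamma_i$ for all $\partial\in\Delta$, and that the $\gamma_i$ are $\mathbb Q$-linearly independent modulo $\mathcal C$. Then

$$\operatorname{trdeg}_{\mathcal C}\mathcal C(\gamma,z)\ge p+\operatorname{rank}(\partial\gamma_i)_{\partial,i}.$$

**Lüroth's theorem in several variables** ([17], Chapter 1). Every subfield of $\mathbb R(z_1,\dots,z_p)$ that contains $\mathbb R$ and has transcendence degree one over it is of the form $\mathbb R(\Phi)$.

Let $R$ be a nonconstant model. Let $\Gamma$ be a finitely generated additive group of energies containing those of $R$. Choose a basis $\gamma_1,\dots,\gamma_p$ of $\Gamma$ and put $z_i=e^{\gamma_i}$.

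Exponentials of distinct energies are linearly independent over $\mathbb R[S]$, because along a generic ray one term dominates all the others. Hence $S_1,\dots,S_D,z_1,\dots,z_p$ are algebraically independent. The exponential sums with exponents in $\Gamma$ form the ring $\mathbb R[z^{\pm1}]$. This ring has unique factorization, and its units are the single terms.

The field $\mathbb K=\mathbb R(S,z)$ is closed under partial derivatives. Let $\mathcal C$ be the set of its elements that are aligned with $R$.

**Lemma 3.** *If $\mathcal C$ contains no nonzero element of $\Gamma$, then $\mathcal C=\mathbb R(\Phi)$ for some $\Phi\in\mathbb R(z)$. In particular, $R$ is multi-trait.*

*Proof.* Let $\Delta$ be the space of derivations $\sum_j v_j\,\partial/\partial S_j$, with $v_j\in\mathbb K$, that annihilate $R$. It has dimension $D-1$ over $\mathbb K$, and its common kernel is $\mathcal C$. Let $\rho$ be the rank of the linear map $\partial\mapsto(\partial\gamma_i)_i$ on $\Delta$. Ax's theorem gives

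$$\operatorname{trdeg}_{\mathcal C}\mathcal C(\gamma,z)\ge p+\rho.$$

The kernel of this map has dimension $D-1-\rho$ and consists of derivations of $\mathbb K$ over $\mathcal C(\gamma,z)$. In characteristic zero, the derivations of a finitely generated extension form a space whose dimension is the transcendence degree. Hence

$$\operatorname{trdeg}_{\mathcal C(\gamma,z)}\mathbb K\ge D-1-\rho.$$

Adding these gives $\operatorname{trdeg}_{\mathcal C}\mathbb K\ge D+p-1$. Since $\operatorname{trdeg}_{\mathbb R}\mathbb K=D+p$ and $R\in\mathcal C$, the field $\mathcal C$ is algebraic over $\mathbb R(R)$.

Now $\mathbb R(R)\subseteq\mathbb R(z)$, and $\mathbb K$ is purely transcendental over $\mathbb R(z)$. So $\mathcal C\subseteq\mathbb R(z)$, and Lüroth's theorem applies. Finally, $\mathbb R(z)$ contains no nonconstant polynomial in $S$. ∎

### A.2 Composite models have collinear states

**Lemma 4.** *Suppose that $R$ is multi-trait and $R=f(\Phi)$, where $\Phi\in\mathbb R(z)$ and $f$ is a rational function of degree at least two. Then $R$ has three collinear states.*

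*Proof.* We work in $\mathbb C[z^{\pm1}]$. Write $\Phi=u/v$ with $u,v$ coprime, and write $f=f_+/f_-$ with $f_\pm$ coprime binary forms of degree $\deg f$. Both forms split into linear factors, and non-proportional linear combinations of $u,v$ are coprime. Hence $f_+(u,v)$ and $f_-(u,v)$ are coprime, and

$$A=Q\,f_+(u,v),\qquad B=Q\,f_-(u,v)$$

for some Laurent polynomial $Q$.

The map $f$ has $2\deg f-2$ critical points on the Riemann sphere, counted with multiplicity, and none has multiplicity above $\deg f-1$. So it has at least two distinct critical points. These give non-proportional linear forms $\ell_1,\ell_2$ such that each $\ell_i^2$ divides a nonzero linear combination of $f_+$ and $f_-$.

If $\ell_1(u,v)$ and $\ell_2(u,v)$ were both single terms, $\Phi$ would be a Möbius function of $e^\gamma$ for some $\gamma\in\Gamma$, and $R$ would be single-trait. So one of them, call it $H$, has at least two terms. Its square divides a nontrivial combination $P=\alpha A+\beta B$, and $P\ne0$ because $R$ is nonconstant.

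Choose an edge of the Newton polytope of $H$, with primitive direction $e\in\mathbb Z^p$. The linear functionals whose maximum on the polytope is attained exactly on this edge form a nonempty open subset of $e^\perp$. Choose one, $w$, that annihilates no integer vector outside $\mathbb Ze$.

For a Laurent polynomial, keep only the terms whose exponents maximize $w$. This operation is multiplicative, and its result is always a monomial times a polynomial in $z^e$. For $H$ that polynomial has at least two terms, so it has a nonzero root. For $P$ it therefore has a multiple nonzero root. A polynomial with one or two terms has no such root. Thus $P$ has three terms with collinear exponents, and these belong to states of $R$. ∎

### A.3 Proof of Theorem 1

Let $\Gamma$ be generated by the energies of both models. Since $R$ is multi-trait, Lemma 3 applies and gives $R,R'\in\mathbb R(\Phi)$. This is (a). If $R$ has no three collinear states, Lemma 4 gives $\deg f_1=1$, and (b) follows.

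The model $R'$ is also multi-trait, because alignment is transitive among nonconstant analytic functions. In case (c), Lemma 4 therefore gives $\deg f_2=1$ as well. So $A'/B'$ is the ratio of the two components of $\Lambda(A,B)$, for some invertible real matrix $\Lambda$. If both models are in lowest terms, unique factorization shows that $(A',B')$ equals $\Lambda(A,B)$ times a unit $c\,e^{-E_0}$. Absorbing $c$ into $\Lambda$ and comparing terms gives (4). ∎

## Appendix B: Site models

### B.1 Proof of Lemma 1

If a common factor of $A$ and $B$ involves $t_i$, the cofactors do not, so $F$ is independent of $x_i$. If $\sigma\cdot u$ is constant over the allowed states, then $u\cdot\nabla F\equiv0$. So nondegeneracy implies both conditions.

Conversely, assume both conditions, and suppose that $\partial_u=u\cdot\nabla$ annihilates $F$. Then $B\,\partial_uA=A\,\partial_uB$, so $B$ divides $\partial_uB$. The operator $\partial_u$ multiplies $t^\sigma$ by $-\sigma\cdot u$ and raises no degree, so the quotient is a constant. Thus $\sigma\cdot u$ is constant over the allowed states, and $u=0$.

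Now let the model be proper, and let $\Gamma_0$ be the group generated by $x_1,\dots,x_n$. If $R$ were aligned with $k\cdot x$ for some $k\ne0$, then $\nabla F$ would be parallel to $k$ on an open set, and hence everywhere. This contradicts nondegeneracy, since $n\ge2$. By Lemma 3, $R$ is multi-trait.

The $x_i$ are linearly independent, and no three vertices of a cube are collinear. So no three states are collinear.

Finally, $A$ and $B$ are coprime in the ring of exponential sums with exponents in $\Gamma_0$. Equivalently, multiplication by $A$ is injective modulo $B$. For any finitely generated $\Gamma\supseteq\Gamma_0$, the corresponding ring is a free module over this one, with a basis given by coset representatives. Injectivity therefore persists, and the model is in lowest terms. ∎

### B.2 Proof of Theorem 2

If $\dot x=0$ and $\dot a,\dot b\in V$, then (5) is a polynomial in $R$ of degree at most two.

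Conversely, suppose $\dot R$ is aligned with $R$. Apply Lemmas 3 and 4 with $\Gamma=\Gamma_0$. They give $\mathcal C=\mathbb R(R)$, so $\dot R=h(R)$ for a rational function $h$.

Regard (5) as a polynomial in $S$ with coefficients in $\mathbb R(t)$. It lies in $\mathbb R(t)$, so every nonconstant monomial in $S$ has coefficient zero. That coefficient is $u\cdot\nabla F$, where $u\in\mathbb R^n$ is the coefficient of the same monomial in $\dot x$. Nondegeneracy gives $u=0$. Hence $\dot x=0$.

Fix positive values of $t_2,\dots,t_n$ for which $F$ varies with $t_1$. On this line $A$ and $B$ span the affine functions of $t_1$, so $\dot A$ and $\dot B$ are linear combinations of them. Thus $h$ agrees with a polynomial $\alpha+\beta r+\gamma r^2$ at infinitely many points, and so identically. Equation (5) becomes

$$B(\dot A-\alpha B-\beta A)=A(\dot B+\gamma A).$$

By coprimality there is a polynomial $Q$ with

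$$\dot A-\alpha B-\beta A=QA,\qquad \dot B+\gamma A=QB.$$

The left sides are multi-affine, and each $t_i$ occurs in $A$ or in $B$. So $Q$ involves no $t_i$ and is constant. Therefore $\dot a,\dot b\in V$. ∎

## Appendix C: Discrete sequences

Throughout this appendix $c_0=\kappa/(10n)$. The letters $c$ and $C$ denote positive constants that do not depend on $L$ or $N$.

### C.1 Random energy matrices are non-resonant

Suppose each site has at least $\rho L$ positions in $\mathcal W$, for a fixed $\rho>0$. At these positions, let its matrix entries before centering be uniform on $[-L^{-1/2},L^{-1/2}]$, with all entries independent. Let its other entries in $\mathcal W$ be zero.

Fix two letters and let $\delta^l$ be the difference between their values of $x^l$. The $l$-th term of (6) is at least $2p_0^2\,\zeta_l(k)$, where $\zeta_l(k)=1-\cos(k\cdot\delta^l)$. Put $m(k)=\min(|k|^2/L,1)$. The $\zeta_l(k)$ are independent and lie in $[0,Cm(k)]$.

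Choose $i$ with $|k_i|\ge|k|/\sqrt n$. At each position of site $i$,

$$\mathbb E\,\zeta_l(k)\ge1-\left(\frac{\sin(k_i/\sqrt L)}{k_i/\sqrt L}\right)^2\ge c\,m(k).$$

By Hoeffding's inequality, $\sum_l\zeta_l(k)\ge cLm(k)$ except with probability $e^{-cL}$.

The sum is $C\sqrt L$-Lipschitz in $k$. To control it on $1\le|k|\le e^{\kappa L}$, it therefore suffices to use a net of $(C\sqrt L\,e^{\kappa L})^n$ points. For small $\kappa$ and large $L$, a union bound gives (6) on this range with probability at least $1-e^{-cL}$. For $|k|\le1$ and large $L$, $\zeta_l(k)$ is comparable to $(k\cdot\delta^l)^2$, so the remaining range follows by scaling from $|k|=1$.

### C.2 Replacing sequence space by a continuum

Letting $k\to0$ in (6) shows that the covariance matrix of $x_{\mathcal W}$ is at least $\kappa$ times the identity. Every additive function $v(S)\in\mathbb R^n$ can therefore be written as

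$$v=Ux+y,\qquad \operatorname{cov}(y,x_{\mathcal W})=0,\qquad \|U\|_{\rm op}+\|y\|\le C\|v\|. \tag{10}$$

Here $U=\operatorname{cov}(v,x_{\mathcal W})\operatorname{cov}(x_{\mathcal W})^{-1}$.

**Lemma 5.** *Consider a sequence of libraries with $L\to\infty$ and non-resonant energies $x$. Let $y(S)\in\mathbb R^n$ be additive and uncorrelated with $x_{\mathcal W}$, with $\|y\|$ bounded. Along a subsequence there is a random pair $(X,Y)$, whose law does not depend on $L$, with the following properties.*

*(i) Given $Y$, the vector $X$ has an everywhere positive density. Moreover $\mathbb EY=0$ and $\mathbb E|Y|^2=\lim\|y\|^2$.*

*(ii) $S$ can be coupled to $(X,Y)$ so that $e^{c_0L}(x(S)-X)\to0$ and $y(S)-Y\to0$ in probability.*

*Proof.* (i) Let $\mathcal V$ consist of the positions in $\mathcal W$ with $\|y^l\|\le L^{-1/4}$. At most $C\sqrt L$ positions are removed, so $\|x_{\mathcal W}-x_{\mathcal V}\|\to0$. Consequently $\operatorname{cov}(y_{\mathcal V},x_{\mathcal V})=\operatorname{cov}(y,x_{\mathcal V})\to0$.

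We have $|y^l|\le\|y^l\|/\sqrt{p_0}$, so Lindeberg's theorem applies on $\mathcal V$. Along a subsequence, $(x_{\mathcal V},y_{\mathcal V})$ converges in law to a pair of independent Gaussian vectors, the first of them nondegenerate. The sums over the other positions are independent of this pair and are tight.

Along a further subsequence, therefore, $(x,y)$ converges in law to $(X,Y)=(X_1+X_2,Y)$, where $X_1$ is a nondegenerate Gaussian independent of $(X_2,Y)$. This gives the positive conditional density. The fourth moments of $y$ are bounded, so its first two moments converge.

(ii) Let $\varphi_l(k,s)=\langle e^{i(k\cdot x^l+s\cdot y^l)}\rangle$. Apply the inequality

$$1-\cos u\le2\big(1-\cos(u+v)\big)+v^2$$

to the differences of $k\cdot x^l$ and of $s\cdot y^l$ between two independent letters. Averaging gives

$$1-|\varphi_l(k,0)|^2\le2\big(1-|\varphi_l(k,s)|^2\big)+2|s|^2\|y^l\|^2.$$

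Combine this with (6) and the bound $|\varphi|\le e^{-(1-|\varphi|^2)/2}$. For $|k|\le e^{\kappa L}$ we obtain

$$\prod_l|\varphi_l(k,s)|\le\exp\Big(-\frac\kappa4\min(|k|^2,L)+\frac12|s|^2\|y\|^2\Big). \tag{11}$$

Let $Z,Z'$ be random vectors, independent of each other and of everything else, whose characteristic functions vanish outside the unit ball. Put $\delta=e^{-2c_0L}$ and fix $\varepsilon>0$. The characteristic function of $(x+\delta Z,\ y+\varepsilon Z')$ converges pointwise to that of $(X,\ Y+\varepsilon Z')$. It vanishes unless $|k|\le1/\delta$ and $|s|\le1/\varepsilon$.

By (11), it is at most $C_\varepsilon e^{-\kappa|k|^2/4}$ in modulus where $|k|^2\le L$. The integral of its modulus over the remaining region is at most

$$C_\varepsilon\delta^{-n}e^{-\kappa L/4}=C_\varepsilon e^{-\kappa L/20}.$$

So the characteristic functions converge in $L^1$, and the densities converge pointwise. By Scheffé's lemma the laws converge in total variation.

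The total variation distance still tends to zero if $\varepsilon\to0$ sufficiently slowly with $L$. Couple the two smoothed pairs so that they coincide with probability tending to one. On that event $x-X=-\delta Z$, and $y-Y$ is $\varepsilon$ times a tight random vector. This proves (ii). ∎

### C.3 Proof of Theorem 3

Choose a bin $m$ such that $g^*=\pi^*(m|\cdot)$ is not constant on the range of $F$, and put $G=g^*\circ F$.

**$G$ has no nonzero period.** Suppose $G(\xi+u)=G(\xi)$ for all $\xi$. As $j\to\infty$, $F(\xi+ju)$ converges to the model $F_\infty(\xi)$ formed from the allowed states that minimize $\sigma\cdot u$. This limit is constant in the direction $u$, and hence so is $G=g^*\circ F_\infty$. Then $u\cdot\nabla F=0$ on the nonempty open set where $\partial_rg^*(F)\ne0$. Analyticity and nondegeneracy give $u=0$.

Now suppose the theorem is false. By (7) and Pinsker's inequality, there is a sequence of instances with $L\to\infty$, with candidates $\theta'$ and $K$-Lipschitz functions $g:[0,1]\to[0,1]$, such that

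$$d(\theta')>e^{-c_0L},\qquad \|g(R')-g^*(R)\|=o\big(d(\theta')\big). \tag{12}$$

Extend each $g$ to be constant beyond the endpoints of $[0,1]$. We pass to subsequences freely.

**Step 1: the candidates converge to the true mechanism.** Use (10) to write $x'=T_Lx+y$, and apply Lemma 5. By compactness we may assume that $T_L\to T$, that $(a',b')\to(\bar a,\bar b)$, and that $g\to\bar g$ uniformly. Let $\bar F$ be the function (2) with weights $(\bar a,\bar b)$.

Since $d$ is bounded, (12) gives $G(X)=\bar g(\bar F(TX+Y))$ almost surely. By Lemma 5(i) and continuity,

$$G(\xi)=\bar g\big(\bar F(T\xi+v)\big)\qquad\text{for all }\xi\in\mathbb R^n,\ v\in\operatorname{supp}Y. \tag{13}$$

The absence of periods now has three consequences.

- Any vector in $\ker T$ is a period of $G$, so $T$ is invertible.
- For $v_1,v_2\in\operatorname{supp}Y$, the vector $T^{-1}(v_1-v_2)$ is a period. So $Y$ is constant. Hence $Y=0$ and $\|y\|\to0$.
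- If $\bar F$ is constant in a direction $u$, then $T^{-1}u$ is a period. So $\bar F$ is nondegenerate.

Thus $F(\xi)$ and $\bar F(T\xi)$ are proper site models on $\mathbb R^n$. Equation (13) has the form (3), so they are aligned. By Lemma 1 and Theorem 1(c), $T$ is a relabeling and $(\bar a,\bar b)$ is a basis of $V_T$.

We now use $Tx$ in place of $x$, and rewrite $F$ and $G$ accordingly. This fixed linear change preserves (10) and the conclusions of Lemma 5. We may therefore assume that $\|x'-x\|\to0$ and that $(a',b')$ converges to a basis of $V$.

**Step 2: rescaling the error.** For large $L$ the projections of $a'$ and $b'$ onto $V$ form a basis. So there are $2\times2$ matrices $\Lambda_L$, converging to an invertible matrix, such that

$$\Lambda_L(a',b')=(a+\tilde a,\ b+\tilde b),\qquad \tilde a,\tilde b\in V^\perp.$$

Put

$$\eta=\|x'-x\|+|\tilde a|+|\tilde b|.$$

Then $\eta\to0$ and $d(\theta')\le C\eta$. By (12), $\eta\ge ce^{-c_0L}$ and $\|g(R')-g^*(R)\|=o(\eta)$.

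Use (10) again to write $x'-x=\eta(U_Lx+y)$, with a new function $y$. Then

$$\|U_Lx+y\|+|\tilde a/\eta|+|\tilde b/\eta|=1. \tag{14}$$

We may assume that $U_L\to U$, $\tilde a/\eta\to\dot a$ and $\tilde b/\eta\to\dot b$, where $\dot a,\dot b\in V^\perp$. Apply Lemma 5 to the new $y$. Write $o_P(\eta)$ for a term whose ratio to $\eta$ tends to zero in probability. Because $\eta\ge ce^{-c_0L}$,

$$x=X+o_P(\eta),\qquad x'=X+\eta(UX+Y)+o_P(\eta).$$

Let $\tilde R$ be the ratio (2) with weights $(a+\tilde a,b+\tilde b)$, evaluated at $x'$. Taylor expansion gives

$$\tilde R=F(X)+\eta\,\Psi(X,Y)+o_P(\eta),$$

where

$$\Psi(\xi,v)=\frac{\dot AB-A\dot B}{B^2}(\xi)+\nabla F(\xi)\cdot(U\xi+v). \tag{15}$$

Also $R'=f_L(\tilde R)$, where $f_L$ is the Möbius map of $\Lambda_L^{-1}$. Its limit takes $F$ to $\bar F$, and so has no pole on the range of $F$.

**Step 3: the rescaled error is a diffeomorphic mode.** Choose a point where $\nabla G\ne0$. Near it, use coordinates $(r,w)$ with $r=F(\xi)$. Take a small coordinate box $O=I\times O'$ such that, on a neighborhood of $\bar I$, the derivative $\partial_rg^*$ is nonzero and the functions $\tilde g=g\circ f_L$ are uniformly Lipschitz. On the event $X\in O$, Step 2 gives

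$$\tilde g\big(F(X)+\eta\Psi(X,Y)\big)=g^*(F(X))+o_P(\eta).$$

Put $h_L=(g^*-\tilde g)/\eta$. Expanding $g^*$ to first order, we find

$$h_L\big(r+\eta\Psi(r,w,v)\big)\longrightarrow\partial_rg^*(r)\,\Psi(r,w,v). \tag{16}$$

By Lemma 5(i), this convergence holds in measure with respect to $dr\,dw\,P_Y(dv)$ on $O\times\{|v|\le\rho\}$, for every $\rho$.

For fixed $(w,v)$, the maps $r\mapsto r+\eta\Psi(r,w,v)$ tend to the identity in $C^1$, uniformly on this set. Changing variables in (16) therefore shows that

$$h_L(r)\longrightarrow\partial_rg^*(r)\,\Psi(r,w,v)$$

in measure, for $r$ in any compact subinterval of $I$. The left side does not depend on $(w,v)$. By continuity, $\Psi(r,w,v)$ is independent of $w\in O'$ and of $v\in\operatorname{supp}Y$.

For $v_1,v_2\in\operatorname{supp}Y$, equation (15) now gives $(v_1-v_2)\cdot\nabla F=0$ on $O$, so $v_1=v_2$. Hence $Y=0$ and $\|y\|\to0$.

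The function $\Psi(\xi,0)$ has the form (5) with $\dot x=U\xi$. It is a function of $F$ on $O$, so by analyticity it is aligned with $F$. Theorem 2 gives $U=0$ and $\dot a,\dot b\in V$. These vectors also lie in $V^\perp$, so they vanish. Every term on the left of (14) thus tends to zero, which is a contradiction. ∎

### C.4 Proof of Theorem 4

**Entropy.** A model in $\Theta_{\bar n}$ has $O(L)$ matrix entries, each bounded by a constant. The derivatives of $R'$ with respect to its energies are covariances of bounded quantities, so they are bounded. Since $|x'(S)|\le C\sqrt L$, its derivatives with respect to the $2^{\bar n+1}$ weights are at most $e^{C\sqrt L}$.

The Hölder ball has metric entropy at most $Cu^{-1/\beta}$ at accuracy $u$ in the supremum norm ([22], Theorem 2.7.1). So, for $0<u<1$, the functions $(S,M)\mapsto\pi(M|R'(S))$ have supremum-norm entropy

$$\mathcal H(u)\le C\big(L\log(L/u)+u^{-1/\beta}\big). \tag{17}$$

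These functions are bounded below by $\pi_0$. The same bound therefore holds for their logarithms and for their Hellinger bracketing entropy. For the same reason, Kullback–Leibler divergence is at most a constant times squared Hellinger distance.

**The number of sites.** We have $\mathcal H(\epsilon_N)\le CN\epsilon_N^2$. Apply Hoeffding's inequality on an $\epsilon_N$-net. Except with probability $e^{-N\epsilon_N^2}$, every per-datum log likelihood is then within $C\epsilon_N$ of its expectation. The true model maximizes this expectation, so $\mathcal L_{\bar n}-\mathcal L_n\le C\epsilon_N$.

If $m<n$, a model in $\Theta_m$ has a zero energy component when viewed in $\Theta_n$. The covariance of $x$ is bounded below and there are finitely many relabelings, so such a model has $d\ge c$. By Theorem 3 its loss is at least a positive constant for large $L$. Hence $\mathcal L_{\bar n}-\mathcal L_m\ge c-C\epsilon_N$.

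Taking the constant in $N\ge CL\log L$ large makes $\epsilon_N$ as small as required. The selection rule then gives $\hat n=n$.

**The parameters.** We use Theorem 1 of Wong and Shen [21]. It implies that there are universal constants $c_1,c_2,c_3>0$ such that, if the Hellinger bracketing entropy $\mathcal H_B$ of a class containing the true density satisfies

$$\int_0^{\sqrt2\epsilon}\sqrt{\mathcal H_B(u/c_1)}\,du\le c_2\sqrt N\epsilon^2,$$

then the maximum likelihood density is within Hellinger distance $\epsilon$ of the truth, except with probability $4e^{-c_3N\epsilon^2}$.

By (17), the condition holds for $\Theta_n\times\Pi$ with $\epsilon=C\epsilon_N$ and $C$ large. Thus $\operatorname{loss}(\hat\theta)\le C\epsilon_N^2$, and Theorem 3 gives the bound on $d(\hat\theta)$. Since $N\epsilon_N^2\ge L\log N$, the total failure probability is at most $e^{-L}$ for large $L$. ∎

## References

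1. G. S. Atwal, J. B. Kinney, Learning quantitative sequence-function relationships from massively parallel experiments. J. Stat. Phys. 162, 1203 (2016); arXiv:1506.00054.
2. J. B. Kinney, G. S. Atwal, Parametric inference in the large data limit using maximally informative models. Neural Comput. 26, 637 (2014); arXiv:1212.3647.
3. J. B. Kinney, A. Murugan, C. G. Callan, E. C. Cox, Using deep sequencing to characterize the biophysical mechanism of a transcriptional regulatory sequence. Proc. Natl. Acad. Sci. USA 107, 9158 (2010).
4. L. Bintu et al., Transcriptional regulation by the numbers: models. Curr. Opin. Genet. Dev. 15, 116 (2005).
5. J. Otwinowski, Biophysical inference of epistasis and the effects of mutations on protein stability and function. Mol. Biol. Evol. 35, 2345 (2018).
6. A. J. Faure et al., Mapping the energetic and allosteric landscapes of protein binding domains. Nature 604, 175 (2022).
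7. A. Tareen et al., MAVE-NN: learning genotype-phenotype maps from multiplex assays of variant effect. Genome Biol. 23, 98 (2022).
8. H. Ichimura, Semiparametric least squares (SLS) and weighted SLS estimation of single-index models. J. Econometrics 58, 71 (1993).
9. J. Otwinowski, D. M. McCandlish, J. B. Plotkin, Inferring the shape of global epistasis. Proc. Natl. Acad. Sci. USA 115, E7550 (2018).
10. D. H. Brookes, J. Otwinowski, S. Sinai, Contrastive losses as generalized models of global epistasis. arXiv:2305.03136.
11. A. Posfai, D. M. McCandlish, J. B. Kinney, Symmetry, gauge freedoms, and the interpretability of sequence-function relationships. Phys. Rev. Research 7, 023005 (2025).
12. W. Jiang, M. A. Tanner, On the identifiability of mixtures-of-experts. Neural Networks 12, 1253 (1999).
13. H. Nguyen, N. Ho, A. Rinaldo, Convergence rates for softmax gating mixture of experts. arXiv:2503.03213.
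14. T. E. Loman, A. P. Browning, R. E. Baker, Structural functional identifiability of unknown differential equation observation maps. arXiv:2611.22018.
15. D. E. Gökmen et al., Informational blueprints reveal condition-dependent gene regulatory architectures. arXiv:2605.19071.
16. J. Ax, On Schanuel's conjectures. Ann. of Math. 93, 252 (1971).
17. A. Schinzel, *Polynomials with Special Regard to Reducibility* (Cambridge University Press, 2000).
18. C. Fuchs, U. Zannier, Composite rational functions expressible with few terms. J. Eur. Math. Soc. 14, 175 (2012).
19. M. Rudelson, R. Vershynin, The Littlewood–Offord problem and invertibility of random matrices. Adv. Math. 218, 600 (2008).
20. J. Gunawardena, A linear framework for time-scale separation in nonlinear biochemical systems. PLoS ONE 7, e36321 (2012).
21. W. H. Wong, X. Shen, Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. Ann. Statist. 23, 339 (1995).
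22. A. W. van der Vaart, J. A. Wellner, *Weak Convergence and Empirical Processes* (Springer, 1996).
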